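\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Langevin sampling for quasi-Bayesian sparse phase retrieval:\\ the temperature window for polynomial mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the time Langevin dynamics needs to equilibrate on the quasi-posterior for sparse phase retrieval with a scaled Student prior. Consider a signal in $\R^p$ with $s$ nonzero entries of comparable size, and $m$ Gaussian measurements with $s^2\log p\lesssim m\le p^{1-\epsilon}$. For a polynomially small prior scale and inverse temperature $s\log p\lesssim\lambda\lesssim m$, the relaxation time modulo the global sign is $p^{\Theta(1+\lambda s/m)}$. At the statistically optimal value $\lambda\asymp m$ this is $p^{\Theta(s)}$, the cost of enumerating supports, even when $m$ is far above the sample size that efficient estimators need. The cause is a family of deep spurious wells created by overfitting. The relaxation time is polynomial for $\lambda\lesssim m/s$, a window that opens at the conjectured computational threshold $m\asymp s^2\log p$. Consequently, Langevin Monte Carlo started from the prior and run at two successive temperatures samples the rate-optimal quasi-posterior in polynomial time. It needs no spectral initialization and no knowledge of $s$.
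\end{abstract}
\end{frontmatter}

\section{Introduction}

Phase retrieval is the task of estimating a signal $\theta^*\in\R^p$, up to sign, from intensities
\begin{equation}\label{model}
y_j=(\A_j^\top\theta^*)^2+\varepsilon_j,\qquad j=1,\dots,m .
\end{equation}
It arises when a detector records energy but not phase, as in optics and crystallography. For an $s$-sparse signal and Gaussian sensing vectors, about $s\log p$ measurements suffice, and the optimal squared error has order $s\log p/m$ \cite{LM,CLM}. When the nonzero entries have comparable size, the known efficient methods for noisy data need $m\gtrsim s^2\log p$ \cite{CLM,WR}, and there is evidence that the quadratic dependence cannot be avoided \cite{BB,AV}. These methods begin with a dedicated screening or spectral step.

Mai \cite{Mai} proposed a quasi-Bayesian alternative. It combines the least-squares risk, at inverse temperature $\lambda$, with the scaled Student prior of Dalalyan and Tsybakov \cite{DT}. The statistical analysis there prescribes $\lambda\asymp m$, and the estimator is computed by Langevin Monte Carlo (LMC). No convergence guarantee is given for the sampler, and the target is far from log-concave. It was therefore unknown whether this quasi-posterior can be sampled efficiently, and whether LMC does it.

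We answer both questions for signals with entries of comparable size. Let $\trel(\lambda)$ be the relaxation time of the Langevin diffusion, with $\theta$ and $-\theta$ identified. Under the assumptions of Section \ref{theory} we prove
\begin{equation}\label{law}
\log \trel(\lambda)\asymp\Big(1+\frac{\lambda s}{m}\Big)\log p
\qquad\text{for } s\log p\lesssim\lambda\lesssim m .
\end{equation}
At $\lambda\asymp m$ the relaxation time is thus $p^{\Theta(s)}$, and increasing the sample size as far as $p^{1-\epsilon}$ does not help. For $s\log p\lesssim\lambda\lesssim m/s$ it is polynomial. Finally, running LMC first at $\lambda_0=\sqrt{m\log p}$ and then at $\lambda\asymp m$ produces a draw from the rate-optimal quasi-posterior in polynomial time.

The mechanism is as follows. The risk rewards $\|\theta\|^2\approx1/3$ even for vectors orthogonal to the signal. A vector of this length can lower the empirical risk further by spreading over about $\lambda^2/(m\log p)$ irrelevant coordinates. This overfitting creates curvature of order $\lambda/m$ in the unused directions. A block of $k$ true coordinates supplies negative curvature of order $k/s$. So about $\lambda s/m$ true coordinates must be activated together, and the prior charges order $\log p$ for each.

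The closest earlier results concern sparse principal component analysis with binary vectors of fixed support size. Ben Arous, Wein and Zadik \cite{BWZ} found free energy wells in the computationally hard regime. Chen, Sheehan and Zadik \cite{CSZ} showed that low-temperature local chains fail up to the analogue of $m\asymp s^3$ and succeed beyond it. Lovig et al.\ \cite{LSTZ} reached the algorithmic threshold by regularized local search from special starting points. The wells found here exist because the support size is free, and they persist far beyond $m\asymp s^3$.

For sparse linear regression, Yang, Wainwright and Jordan \cite{YWJ} showed that posterior concentration does not imply rapid mixing, and proved rapid mixing under a cap on the model size. Other provable samplers for that model appear in \cite{MW,KSTZ}, and perturbative Poincar\'e bounds for the measure of \cite{DT} appear in \cite{CG}. For nonlinear regression with Gaussian priors, warm-start guarantees are given in \cite{NW} and cold-start barriers in \cite{BMNW}. The role of the sign symmetry in Langevin mixing is studied for dense spiked matrices in \cite{GGY}. Dense phase retrieval has a benign landscape once $m$ exceeds $p$ by logarithmic factors \cite{SQW}. We know of no earlier mixing bound, upper or lower, for a sparse phase retrieval posterior.

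Our lower bound uses quiet planting \cite{AC,KZ}, with a second moment computation of the kind used in sparse detection \cite{BR}. We plant a \emph{false} signal that is too weak to be detected but strong enough to be metastable. Our upper bound uses a continuous version of the ascending-path criterion of \cite{CSZ}, in the form of a Lyapunov inequality \cite{BBCG}.

Section \ref{method} defines the quasi-posterior and its dynamics. Section \ref{theory} states the bounds on the relaxation time, and Section \ref{algo} gives the sampler. Section \ref{concl} concludes. The proofs are in \ref{proofs}.

\section{Problem and method}\label{method}

\subsection{Sparse phase retrieval}

We observe $(\A_j,y_j)_{j\le m}$ from \eqref{model}. Let $S$ be the support of $\theta^*$ and $s=|S|$. We write $\|\cdot\|$ for the Euclidean norm. The empirical risk is
\[
r(\theta)=\frac1{4m}\sum_{j=1}^m\big((\A_j^\top\theta)^2-y_j\big)^2 .
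\]

\subsection{The quasi-posterior and its Langevin dynamics}

Let $\pi_1$ be the probability density on $\R$ proportional to $(\varsigma^2+x^2)^{-2}$, and let $\pi=\pi_1^{\otimes p}$. The quasi-posterior of \cite{Mai} is
\[
\hat\rho_\lambda(\theta)\propto e^{-\lambda r(\theta)}\pi(\theta),\qquad \theta\in\Theta=\{\|\theta\|\le H\}.
\]
Put $U_\lambda=\lambda r-\log\pi$. The Langevin diffusion
\begin{equation}\label{sde}
\mathrm dX_t=-\nabla U_\lambda(X_t)\dd t+\sqrt2\dd B_t ,
\end{equation}
reflected at the boundary of $\Theta$, is reversible for $\hat\rho_\lambda$.

The passage between $\theta^*$ and $-\theta^*$ has no statistical meaning, so we restrict attention to even functions:
\[
\trel(\lambda)=\sup\Big\{\frac{\Var_{\hat\rho_\lambda}(f)}{\int\|\nabla f\|^2\dd\hat\rho_\lambda}:\ f\text{ Lipschitz, nonconstant, } f(\theta)=f(-\theta)\Big\}.
\]
From a symmetric initial law, the $\chi^2$-divergence to $\hat\rho_\lambda$ contracts by at least the factor $e^{-2t/\trel(\lambda)}$ in time $t$.

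\section{Theoretical guarantees}\label{theory}

\subsection{Assumptions}

Fix $B\ge1$, $H\ge3$, $D\ge100$, $\epsilon\in(0,1)$ and the law of the noise. All constants depend only on these. The constant $C_0$ is sufficiently large, $c_0>0$ is sufficiently small, and $p$ is large.

\begin{assume}\label{a1}
The $\A_j$ are i.i.d.\ $\mathcal N(0,\mathbf I_p)$. The $\varepsilon_j$ are i.i.d., centered, sub-exponential and independent of the $\A_j$.
\end{assume}

\begin{assume}\label{a2}
$\|\theta^*\|=1$, and $B^{-1}\le\sqrt s\,|\theta_i^*|\le B$ for $i\in S$.
\end{assume}

\begin{assume}\label{a3}
$s\ge C_0$, $\ \max\{C_0^2s^2\log p,\ \log^6p\}\le m\le p^{1-\epsilon}$, and $\ p^{-D}\le\varsigma\le(pm)^{-1}$.
\end{assume}

Assumption \ref{a2} describes the signals for which the quadratic barrier is expected. Assumption \ref{a3} places us where efficient point estimation is possible. The analysis in \cite{Mai} assumes that $|\A_j^\top u|$ is uniformly bounded, which fails for Gaussian vectors. We therefore do not use its theorems; Lemma \ref{contraction} proves contraction directly.

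\subsection{Main results}

\begin{theorem}\label{slow}
Let Assumptions \ref{a1}--\ref{a3} hold and let $C_0m/s\le\lambda\le c_0m$. With probability at least $0.99$,
\[
\trel(\lambda)\ge p^{\,c\lambda s/m}.
\]
On the same event there are sets $\Omega'\subset\Omega\subset\{\theta:|\langle\theta,\theta^*\rangle|\le B\sqrt{s\log p/m}\}$ with the following property. Started from $\hat\rho_\lambda$ conditioned on $\Omega'$, the diffusion \eqref{sde} stays in $\Omega$ until time $p^{\,c\lambda s/m}$ with probability at least $1-1/p$.
\end{theorem}

\begin{rmk}
The tuning in \cite[Theorem 1]{Mai} is $\varsigma^*=(4Cpm)^{-1}$ and $\lambda^*$ of order $m/C^2$, where $C$ is the assumed bound on $|\A_j^\top u|$. For any large fixed $C$, and $s$ large, Theorem \ref{slow} applies and gives $\trel(\lambda^*)\ge p^{c's}$. The level $0.99$ can be replaced by any fixed number below one, at the cost of changing the constants.
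\end{rmk}

The next result shows that the exponent has the right order.

\begin{theorem}\label{fast}
Let Assumptions \ref{a1}--\ref{a3} hold with $\varsigma\le p^{-100}$, and let $C_0s\log p\le\lambda\le c_0m$. With probability tending to one,
\[
\trel(\lambda)\le p^{\,C(1+\lambda s/m)} .
\]
\end{theorem}

\begin{rmk}
Theorems \ref{slow} and \ref{fast} are the precise meaning of \eqref{law}. In this range of $\lambda$, the relaxation time is polynomially bounded if and only if $\lambda=O(m/s)$, and above $C_0m/s$ its logarithm has order $(\lambda s/m)\log p$. The smaller prior scale in Theorem \ref{fast} makes the inactive coordinates negligible. It changes only the constant in the contraction rate.
\end{rmk}

\section{Implementation using a two-temperature sampler}\label{algo}

Put $\lambda_0=\sqrt{m\log p}$. Assumption \ref{a3} gives $C_0s\log p\le\lambda_0\le m/s$, so $\lambda_0$ lies in the polynomial window whatever the value of $s$. Draw $\theta_0\sim\pi$ and iterate
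\begin{equation}\label{lmc}
\theta_{n+1}=\theta_n-h\nabla U_{\lambda(n)}(\theta_n)+\sqrt{2h}\,\xi_n,\qquad
\lambda(n)=\begin{cases}\lambda_0,&0\le n<N,\\ \lambda,&N\le n<2N,\end{cases}
\end{equation}
with independent $\xi_n\sim\mathcal N(0,\mathbf I_p)$. Each step costs $O(mp)$ operations.

\begin{theorem}\label{sampler}
Let Assumptions \ref{a1}--\ref{a3} hold with $\varsigma\le p^{-100}$, and let $\lambda_0\le\lambda\le c_0m$. There are constants $a_1,a_2>0$ such that, for $h=p^{-a_1}$ and $N=\lceil p^{a_1+a_2}\rceil$, with probability tending to one over the data,
\[
\big\|\mathrm{Law}(\theta_{2N})-\hat\rho_\lambda\big\|_{\mathrm{TV}}\le 1/p .
\]
Moreover, $\min_\pm\|\theta_{2N}\pm\theta^*\|^2\le Cs\log p/\lambda$ with probability at least $1-2/p$ over the algorithm.
\end{theorem}

For $\lambda=c_0m$ the error has the optimal order $s\log p/m$. The wells of Theorem \ref{slow} are still present in the second stage, but the first stage delivers a law from which they are unlikely to be entered.

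\section{Conclusion}\label{concl}

The quasi-posterior for sparse phase retrieval can be sampled in polynomial time at the sample size needed by the best known efficient point estimators. At its own temperature, however, Langevin dynamics has relaxation time $p^{\Theta(s)}$. One change of temperature avoids this obstruction.

Several questions remain. Theorem \ref{slow} concerns a start inside a well; we do not prove that a single-temperature chain started from the prior falls into one. Our results do not cover entries of very different sizes, or $\lambda/m$ a large constant as in the experiments of \cite{Mai}. The polynomial exponents in Theorem \ref{sampler} are large, and we make no claim about practical step sizes.

\appendix
\section{Proofs}\label{proofs}

Write $L=\log p$, $\eta=\lambda/m$ and $\mu_n=\sqrt{nL/m}$. Assumption \ref{a3} implies $m\ge sL^{7/2}$. ``With high probability'' (w.h.p.) means with probability tending to one. For a generic observation $(\A,\varepsilon)$ put
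\[
z=\A^\top\theta^*,\qquad y=z^2+\varepsilon,\qquad \ell(u)=\tfrac14(u^2-y)^2,\qquad \ell_\theta=\ell(\A^\top\theta).
\]
Let $P_m$ denote the average over the sample, so that $r(\theta)=P_m\ell_\theta$. Let $R=\E r$, $\bar r=r-r(\theta^*)$ and $\bar R=R-R(\theta^*)$. Then
\begin{equation}\label{pop}
\bar R(\theta)=\tfrac34(\|\theta\|^2-1)^2+\|\theta\|^2-\langle\theta,\theta^*\rangle^2
=\tfrac23+\tfrac34(\|\theta\|^2-\tfrac13)^2-\langle\theta,\theta^*\rangle^2 ,
\end{equation}
and $\bar R(\theta)\ge c\min_\pm\|\theta\pm\theta^*\|^2$.

Let $\mathcal V$ be a deterministic set of at most $2p$ unit vectors containing $e_1,\dots,e_p$. Let $\mathbb A$ be the matrix with rows $\A_j$. W.h.p.,
\begin{equation}\label{base}
\begin{gathered}
\max_j(\|\A_j\|_\infty+|z_j|+|\varepsilon_j|^{1/2})\le C\sqrt L,\qquad \max_j\|(\A_j)_S\|\le C\sqrt{s+L},\\
\|\mathbb A\|_{\rm op}\le3\sqrt p,\qquad \max_{v\in\mathcal V}P_m(\A^\top v)^{10}\le C,\qquad P_m(z^{72}+\varepsilon^{10})\le C .
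\end{gathered}
\end{equation}
The bound over $\mathcal V$ follows from Gaussian concentration of the $\ell^{10}$ norm and $m\ge L^6$. We work on this event.

On it, $r$ and the other quartic empirical averages below are $p^3$-Lipschitz on $\{\|\theta\|\le2H\}$. A \emph{fine net} is a $p^{-10}$-net of the $n$-sparse vectors in that ball. It has $p^{Cn}$ points, and passing to it causes a negligible error.

We use two standard inequalities. The first is Bernstein's \cite{BLM}: if $X\ge-M$ with $M\ge0$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{bern}
(P_m-\E)X\ge-\sqrt{2x\,\E X^2/m}-Mx/m .
\end{equation}
The second follows from the forward--backward martingale decomposition \cite{LZ} and Doob's inequality. For the stationary diffusion \eqref{sde} and Lipschitz $f$,
\begin{equation}\label{lz}
\E\sup_{t\le t_1}|f(X_t)-f(X_0)|^2\le Ct_1\int\|\nabla f\|^2\dd\hat\rho_\lambda .
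\end{equation}

Put $x_0=\varsigma p^{2/5}\le p^{-3/5}/m$. Coordinate $i$ is \emph{active} if $|\theta_i|>x_0$, and $n(\theta)$ is the number of active coordinates. Let $\theta^\flat$ be $\theta$ clipped coordinatewise to $[-x_0,x_0]$, and let $\theta^\sharp=\theta-\theta^\flat$. Then $\theta^\sharp$ is $n(\theta)$-sparse and $\|\theta^\flat\|\le1/m$. With $\mathcal D=\{\theta:\|\mathbb A\theta^\flat\|\le m^{-1/2}/2\}$,
\begin{equation}\label{prior}
\pi_1(|x|>t)\le(\varsigma/t)^3,\qquad \pi(n(\theta)=n)\le p^{-n/5},\qquad \pi(\mathcal D^c)\le e^{-mp^{1/6}} .
\end{equation}
For the last bound, note that for a unit vector $e$ the variable $e^\top\mathbb A\theta^\flat$ is sub-Gaussian under $\pi$ with variance proxy $9px_0^2$, and take a union bound over a $1/2$-net of size $5^m$.

The lemmas cited below are stated and proved in \ref{lemmas}.

\subsection{Proof of Theorem \ref{slow}}

Let $V=\Var(y)\ge2$, and define
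\begin{gather*}
\omega=V+\tfrac43,\qquad \sigma_0^2=\tfrac13(V+\tfrac23),\qquad \zeta=\frac1{30(V+1)},\qquad \Lambda=\frac{\lambda^2}m,\qquad L_0=\log\frac{pL}\Lambda,\\
\kappa=3\log\frac{\sqrt{L/\Lambda}}{\varsigma},\qquad
k=\Big\lfloor\frac{(1-\zeta)(V+1)^2\Lambda L_0}{18\,\omega\kappa^2}\Big\rfloor,\qquad \gamma=\frac{3k\kappa}{(V+1)\lambda}.
\end{gather*}
The hypotheses give $\Lambda/L\ge C_0^4$, $sL/\lambda\le C_0^{-3}$, $\epsilon L\le L_0\le L$ and $3L\le\kappa\le3DL$. Hence
\[
k\asymp\Lambda/L,\qquad \gamma\asymp\eta\asymp\mu_k,\qquad \lambda\gamma\asymp\Lambda,\qquad m^{-1/2}=o(\gamma).
\]
Also $2\omega m\gamma^2/(kL_0)\in[1-2\zeta,1-\zeta]$. Since $\omega/(V+1)=1+10\zeta$ and $3\sigma_0^2/(V+1)=1-10\zeta$, we obtain
\begin{equation}\label{three}
2\omega m\gamma^2\le(1-\zeta)kL_0,\qquad
(1-\zeta)\frac{\lambda\gamma\omega}{3k}\ge\kappa,\qquad
\frac{\lambda\sigma_0^2}{2m\gamma\omega}\le(1-8\zeta)\frac\kappa{L_0}.
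\end{equation}
The first inequality will make a false $k$-sparse signal undetectable. The second will make it unfavorable to delete its coordinates, and the third to add new ones.

Constants are chosen in this order: $C_1$ and $K$ large, $\tau$ small, $\delta$ small, $M$ large, and finally $c_0$ and $C_0$. Constants written $C$ do not depend on $\tau$ or on anything chosen after it.

\medskip\noindent\textbf{Step 1: planting a false signal.}
Take $k$ disjoint subsets of $S^c$, each of size $n_0=\lfloor(p-s)/k\rfloor$, so that $\log n_0=L_0+O(1)$. Choose one coordinate uniformly in each subset and give it the value $\pm k^{-1/2}$ with a random sign. Call the resulting unit vector $v$ and its support $T$.

Let $g\sim\mathcal N(0,1)$ be independent of $y$. With $H_2=g^2-1$ and $H_4=g^4-6g^2+3$, put $F=(y-1)H_2-H_4/3$, so that $\E F^2=2\omega$. Fix a bounded function $f(g,y)$, even in $g$, such that
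\begin{equation}\label{f}
\E[f\mid y]=0,\quad \E fH_2=0,\quad \E fyH_2=2V,\quad \E fH_4=-8,\quad \E f^2\le(1+\tfrac\zeta2)\,2\omega .
\end{equation}
Such an $f$ exists. Indeed, $F$ satisfies the equalities, bounded functions are dense among the even, conditionally centered functions in $L^2$, and density survives finitely many continuous linear constraints.

Let $\mathbb P$ be the law of the data. Let $\mathbb Q_v$ be the law under which the observations are i.i.d., each with density $1+\gamma f(\A^\top v,y)$ relative to its original law. This density lies in $[1/2,3/2]$ when $c_0$ is small.

Let $v'$ be an independent copy of $v$. The Hermite expansion of $f$ in $g$ contains only even degrees, starting at two. So \eqref{three} and \eqref{f} give
\[
1+\chi^2(\E_v\mathbb Q_v\,\|\,\mathbb P)\le\E\exp\big(m\gamma^2\,\E f^2\,\langle v,v'\rangle^2\big)\le\E e^{Y_0},
\qquad Y_0=(1-\tfrac\zeta3)\,k\log n_0\,\langle v,v'\rangle^2 .
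\]
The variable $k\langle v,v'\rangle$ is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/n_0$. Chernoff's bound with $t=(1-\zeta/6)x\log n_0$ yields, for $0<x\le1$,
\[
\Pr(|\langle v,v'\rangle|\ge x)\le2e^{-k(tx-t^2e^t/n_0)}\le2e^{-(1-\zeta/5)kx^2\log n_0}.
\]
Thus $e^{Y_0}$ is uniformly integrable. Since $\E Y_0\le(\log n_0)/n_0\to0$, the $\chi^2$-divergence tends to zero.

It therefore suffices to construct the well under the mixture, with probability at least $0.995$. The event \eqref{base} still holds w.h.p. In Steps 1--4 we condition on $v$, and from here on expectations refer to $\mathbb Q_v$.

Put $\theta^\circ=v/\sqrt3$. For $x\in\R^S$ let $\Psi(x)=\sqrt{\Lambda L}\,\|x\|_1+\Lambda\|x\|^2$. Define
\[
\Omega=\{\theta:\|\theta-\theta^\circ\|\le\tau,\ \Psi(\theta_S)\le\tau\eta sL\},
\]
and define $\Omega'$ with both thresholds halved. On $\Omega$, with $x=\theta_S$ and $a=\langle\theta,\theta^*\rangle$,
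\begin{equation}\label{small}
\|x\|_1\le\tau s\sqrt{L/m}\le1,\quad \|x\|^2\le\tau sL/\lambda,\quad |a|\le B\sqrt{sL/m},\quad \lambda a^2\le C\tau\Psi(x).
\end{equation}
Write $Z(E)=\int_Ee^{-\lambda r}\dd\pi$ and $Z=Z(\Omega)$. Our goal is
\begin{equation}\label{goal}
Z(\Omega\setminus\Omega')\le e^{-\tau^2\eta sL/4}\,Z .
\end{equation}

Let $R_v=\E r$ be the planted risk, $R^\circ=R_v(\theta^\circ)$, and $\beta=\langle\theta,v\rangle$. By \eqref{f},
\[
R_v(\theta)=R(\theta)-\gamma(V\beta^2+2\beta^4)+O(\gamma a^2).
\]
This is exact for $a=0$, and at fixed $\beta$ and $\|\theta\|$ the correction is an even polynomial in $a$. Let $X=\|\theta\|^2-1/3$ and $P^2=\|\theta\|^2-\beta^2$. By \eqref{pop},
\[
R_v(\theta)-R^\circ=\tfrac34X^2-\gamma\omega(X-P^2)-2\gamma(X-P^2)^2+O(a^2).
\]
On $\Omega$ we have $\|\theta-\theta^\circ\|^2\le P^2+C(X^2+P^4)$ and $C(\gamma^2+a^2)\le\delta\gamma$. Consequently
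\begin{equation}\label{well}
R_v(\theta)\ge R^\circ+\gamma(\omega-C\tau)\|\theta-\theta^\circ\|^2-\delta\gamma\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2: confinement near the false signal.}
We first bound $Z$ from below. Consider the $\theta$ that are inactive off $T$ and satisfy $\theta_T=t\xi$, where $\|\xi\|=1$, $\|\xi-v\|\le\delta$, $t>0$ and $|t^2-1/3|\le\gamma$. They lie in $\Omega$.

The set of such $\theta_T$ has volume at least $\gamma(c\delta/\sqrt k)^k$. By the arithmetic--geometric mean inequality, the prior density on it is at least $(c\varsigma^3k^2)^k$. So these $\theta$ have prior mass at least $\gamma e^{-k\kappa-C_\delta k}$. Each of them has $R_v(\theta)\le R^\circ+C\delta\gamma$ and $\Var r(\theta)\le C/m=o(\gamma^2)$. By Chebyshev's inequality, Fubini's theorem and Markov's inequality, w.h.p.\ $r\le R^\circ+C\delta\gamma$ on half of this mass. Hence
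\begin{equation}\label{Zlow}
Z\ge\exp(-\lambda R^\circ-k\kappa-C\delta\Lambda).
\end{equation}

Next we bound the number of active coordinates. For $|w|\le1$ we have $|\ell(u+w)-\ell(u)|\le C|w|(1+y^2+\ell(u))$. So on $\mathcal D$,
\begin{equation}\label{dust}
r(\theta)\ge(1-o(\gamma))\,r(\theta^\sharp)-o(\gamma).
\end{equation}
Since $\ell\ge0$, inequality \eqref{bern} on fine nets gives, w.h.p., $r(\theta^\sharp)\ge R_v(\theta^\sharp)-C\mu_{n(\theta)}$ for all $\theta\in\Omega$. With \eqref{prior} and \eqref{well},
\[
Z(\Omega\cap\mathcal D\cap\{n(\theta)=n\})\le\exp\big(-\lambda R^\circ+C\Lambda+C\sqrt{\Lambda nL}-nL/5\big).
\]
For $C_1$ large, put $\Omega_1=\Omega\cap\mathcal D\cap\{n(\theta)\le C_1k\}$. Summing over $n>C_1k$ and using \eqref{prior} for $\mathcal D^c$, we get
\begin{equation}\label{piece0}
Z(\Omega\setminus\Omega_1)\le e^{-\Lambda}Z .
\end{equation}

On $\Omega_1$ we need sharp constants. Call $i$ \emph{large} if $|\theta_i|>\delta/\sqrt k$. Let $J$ be the set of large coordinates outside $T\cup S$, and let $d$ be the number of coordinates in $T$ that are not large.

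For each $J$ with $|J|\le C_1k$, let $\mathcal N_J$ be the product of two $\delta$-nets. The first is a fixed net of the $\tau$-ball around $\theta^\circ$ in $\R^T$. The second is a net of the $\tau$-ball around $0$ in $\R^J$. Then $\log|\mathcal N_J|\le C_\delta k$. By \eqref{small}, $\|\theta_S\|\le\delta$, so each $\theta\in\Omega_1$ has some $\xi\in\mathcal N_J$ with $\|\xi-\theta^\sharp\|\le C\delta$. With $\ell^M=\min(\ell,M)$, decompose
\[
\ell_{\theta^\sharp}=\big[\ell_{\theta^\sharp}-\ell^M_\xi\big]+\big[\ell^M_\xi-\ell^M_{\xi_T}\big]+\ell^M_{\xi_T}.
\]

The first bracket is at least $-M$, and its $L^2$ norm is at most $C\delta$ for $M$ large. By \eqref{bern} and a fine net, its lower deviation is w.h.p.\ uniformly at most $C(\delta\mu_k+M\mu_k^2)\le C\delta\gamma$. The last term ranges over $e^{C_\delta k}$ functions, so its lower deviation is w.h.p.\ uniformly $o(\gamma)$.

For the middle bracket, note that under $\mathbb P$,
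\[
\E_{\mathbb P}\,\ell'(\A^\top\theta^\circ)^2=\tfrac13\E(g^3/3-yg)^2=\sigma_0^2 ,
\]
and $\A^\top\xi_J$ is independent of $(\A^\top\theta^\circ,y)$. Integrating $\ell'$ along the segment from $\xi_T$ to $\xi$ shows that the second moment of the bracket is at most $(\sigma_0^2+C\tau)\|\xi_J\|^2$.

By \eqref{bern} and a union bound over $\mathcal N_J$, there are variables $E_J\ge0$ with $\Pr(E_J>x)\le e^{-x}$ and the following property. For all $\xi\in\mathcal N_J$, with $x_J=E_J+C_\delta k$, the lower deviation of the middle bracket, multiplied by $\lambda$, is at most
\[
\lambda\|\xi_J\|\sqrt{2(\sigma_0^2+C\tau)x_J/m}+\eta Mx_J
\le(1-\zeta)\lambda\gamma\omega\|\xi_J\|^2+(1-\zeta)\frac\kappa{L_0}x_J .
\]
The last step uses Young's inequality and the third inequality in \eqref{three}.

We also have $\|\theta-\theta^\circ\|^2\ge\|\xi_J\|^2+d/(3k)-C\delta$. Combining these bounds with \eqref{well}, \eqref{dust} and the second inequality in \eqref{three} gives, on $\Omega_1$,
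\[
\lambda r(\theta)\ge\lambda R^\circ+\tfrac\zeta2\lambda\gamma\omega\|\theta-\theta^\circ\|^2+\kappa d-(1-\zeta)\frac\kappa{L_0}E_J-C\delta\Lambda .
\]
The prior probability that $k-d+|J|$ specified coordinates are large is at most $(C_\delta e^{-\kappa})^{k-d+|J|}$. Sum over the $2^k$ subsets of $T$ and over $J$, and use \eqref{Zlow} and $\kappa/L_0\ge1$:
\[
\frac{Z(\Omega_1\cap\{\|\theta-\theta^\circ\|>\tau/2\})}{Z}\le e^{-c\tau^2\Lambda+C\delta\Lambda}
\Big(\sum_Je^{(1-\zeta)E_J-|J|L_0}\Big)^{\kappa/L_0}.
\]
The inner sum has expectation at most $\zeta^{-1}(1+e^{-L_0})^p\le\zeta^{-1}e^{\Lambda/L}$. So w.h.p.\ the last factor is at most $e^{o(\Lambda)}$. Taking $\delta\ll\tau^2$,
\begin{equation}\label{piece1}
Z(\Omega_1\cap\{\|\theta-\theta^\circ\|>\tau/2\})\le e^{-c\tau^2\Lambda}Z .
\end{equation}

\medskip\noindent\textbf{Step 3: excluding large residuals.}
Put $\alpha=\eta(Km)^{-3/8}/2$ and $\psi(\ell)=\alpha\min(\ell^{8/5},Km)$, so that $\psi(\ell)\le\eta\ell/2$. Let $\ell_j$ be the loss of observation $j$, and set
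\[
\tilde\ell_j=\eta\ell_j-\psi(\ell_j)\in[\eta\ell_j/2,\ \eta\ell_j].
\]
Let $\tilde Z=\int_\Omega e^{-\sum_j\tilde\ell_j}\dd\pi$, and let $\langle\cdot\rangle$ be the corresponding Gibbs average. Let $\langle\cdot\rangle_{-j}$ be the same average with observation $j$ omitted. Then
\[
\log\frac{\tilde Z}Z\le\sum_j\langle\psi(\ell_j)\rangle\le\alpha\sum_j\big\langle(2\tilde\ell_j/\eta)^{8/5}\big\rangle
\le\alpha\sum_j\big\langle(2\tilde\ell_j/\eta)^{8/5}\big\rangle_{-j}.
\]
The first inequality is Jensen's. The last holds because reweighting by $e^{-\tilde\ell_j}$ lowers the mean of an increasing function of $\tilde\ell_j$.

Observation $j$ is independent of the measure $\langle\cdot\rangle_{-j}$, so the right side has expectation at most $C\alpha m$, with $C$ independent of $K$. For $K$ large, $\tilde Z\le e^{\alpha Km/2}Z$ with probability at least $0.999$. If $P_m\ell_\theta^{8/5}>K$, then $\sum_j\psi(\ell_j)\ge\alpha Km$. Since $sL\le m^{7/12}$,
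\begin{equation}\label{piece2}
Z(\Omega\cap\{P_m\ell_\theta^{8/5}>K\})\le e^{-\eta(Km)^{5/8}/4}Z\le e^{-\eta sL}Z .
\end{equation}

\medskip\noindent\textbf{Step 4: the cost of activating true coordinates.}
Let $\Omega_2=\Omega_1\cap\{\|\theta-\theta^\circ\|\le\tau/2,\ P_m\ell_\theta^{8/5}\le K\}$. Write $\theta=\vartheta+x$ with $\vartheta=\theta_{S^c}$ and $x=\theta_S$. Let $\F$ be generated by the $(\A_j)_{S^c}$, $|z_j|$ and $\varepsilon_j$. The planting density is $\F$-measurable. So, given $\F$, the $(\A_j)_S$ are independent, and each equals $\pm|z_j|\theta^*$, with a fair sign, plus an independent standard Gaussian vector in the orthogonal complement of $\theta^*$ in $\R^S$.

If $\theta\in\Omega_2$, then $\vartheta$ belongs to the $\F$-measurable set
\[
\mathcal G=\{\vartheta:\ \|\vartheta-\theta^\circ\|\le\tau/2,\ \ n(\vartheta)\le C_1k,\ \ \|\mathbb A\vartheta^\flat\|_\infty\le m^{-1/2},\ \ P_m|\A^\top\vartheta|^{32/5}\le C\}.
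\]
Indeed, $P_m|\A^\top x|^{32/5}\le C$ by Minkowski's inequality, \eqref{base} and $\|x\|_1\le1$. Also $\|\mathbb Ax^\flat\|_\infty\le C\sqrt L\,sx_0=o(m^{-1/2})$.

\emph{Empirical moments on $\mathcal G$.} Put $u=\A^\top\vartheta$, $u^\circ=\A^\top\theta^\circ$ and $Y=1+u^2+u^{\circ2}+|y|$. We claim that on an $\F$-measurable event of high probability, uniformly over $\mathcal G$,
\begin{equation}\label{mom}
P_m(u-u^\circ)^2\le C\tau,\qquad |P_m\phi(u,y)-\E\phi(\A^\top\vartheta^\sharp,y)|\le C\tau\gamma\quad\text{for }\phi\in\{u^2,u^4,yu^2\}.
\end{equation}
Replacing $\vartheta$ by a fine net point near $\vartheta^\sharp$ costs $O(m^{-1/2})=o(\gamma)$. At that point let $\Delta=\phi(u,y)-\phi(u^\circ,y)$ or $\Delta=(u-u^\circ)^2$. Then $|\Delta|\le CY^2$, $\|\Delta\|_{L^4}\le C\tau$, and $Y$ is sub-exponential.

For $\Delta'=\Delta\mathbf 1\{Y\le\tau/\gamma\}$ and $t=c\gamma/\tau$ we have $t|\Delta'|\le cCY$. Hence $\E e^{\pm t(\Delta'-\E\Delta')}\le e^{C\gamma^2}$. Since $m\gamma^2\asymp kL$, Chernoff's bound gives $|(P_m-\E)\Delta'|\le C\tau\gamma$ on the whole net. The discarded part is at most $C(\gamma/\tau)^{6/5}(P_m+\E)Y^{16/5}\le\tau\gamma$. Finally, $(P_m-\E)\phi(u^\circ,y)=o(\gamma)$ by Chebyshev's inequality. This proves \eqref{mom}.

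\emph{The conditional mean.} Fix $\vartheta\in\mathcal G$ and $x$ with $\Psi(x)\le\tau\eta sL$. Put
\[
b=\|x\|,\qquad t=\|\vartheta^\sharp\|,\qquad \varrho=\sqrt{1+b^2/t^2},\qquad \vartheta'=\vartheta^\flat+\varrho\,\vartheta^\sharp .
\]
We compare $\vartheta+x$ with $\vartheta'$, which has essentially the same length and vanishes on $S$. With $w=\A^\top x$,
\[
\ell(u+w)=\ell(u)+\ell'(u)w+Q,\qquad Q=\tfrac12(3u^2-y)w^2+uw^3+\tfrac14w^4\ \ge\ -\tfrac12|y|w^2 .
\]
Given $\F$, the variable $w$ is symmetric, with second moment $b^2+a^2(z^2-1)$ and fourth moment $3b^4+O(a^2(1+z^4))$. Also $r(\vartheta')=P_m\ell(\varrho u)+O(b^2m^{-1/2})$. Expanding with $g=u/t$,
\begin{align*}
\E[r(\vartheta+x)\mid\F]-r(\vartheta')
&=\frac{b^2}2P_m\big[y(g^2-1)+t^2(3g^2-g^4)\big]+\frac{b^4}4P_m(3-g^4)+O(a^2+b^2m^{-1/2})\\
&=\gamma b^2(\omega+O(\tau))+O(a^2).
\end{align*}
The second line uses \eqref{f}, \eqref{mom} and $P_my=1+o(\gamma)$. They show that $P_my(g^2-1)$, $P_mg^2$ and $P_mg^4$ equal $2V\gamma$, $1$ and $3-8\gamma$ respectively, up to $O(\tau\gamma)$.

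\emph{The fluctuation.} Let $G=\eta\sum_j\ell'(u_j^\circ)(\A_j)_S$. Then
\[
\lambda\big(r(\vartheta+x)-\E[r(\vartheta+x)\mid\F]\big)=G^\top x+\eta\sum_j(\ell'(u_j)-\ell'(u^\circ_j))w_j+\eta\sum_j(Q_j-\E[Q_j\mid\F]).
\]
Call the last two terms $I_1$ and $I_2$. Given $\F$, $w_j$ is sub-Gaussian with variance proxy $b^2(1+z_j^2)$. Moreover, $(\ell'(u)-\ell'(u^\circ))^2\le C|u-u^\circ|^{1/10}Y^{59/20}$. H\"older's inequality with exponents $20$, $64/59$ and $36$, together with \eqref{mom}, gives
\[
\E[e^{-2I_1}\mid\F]\le\exp(C\tau^{1/20}\Lambda b^2).
\]
By \eqref{small}, $\eta|y_j|b^2$ and $\eta|y_j|a^2z_j^2$ are uniformly $o(1)$. The inequality $e^{-q}\le1-q+\frac12q^2e^{\max(-q,0)}$ and the lower bound on $Q$ then give
\[
\E[e^{-2I_2}\mid\F]\le\exp\big(C\Lambda b^4P_mY^2(1+z^2)^4\big)\le\exp(C\tau\Lambda b^2).
\]
By the Cauchy--Schwarz inequality and \eqref{small},
\begin{equation}\label{annealed}
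\E[e^{G^\top x-\lambda r(\vartheta+x)}\mid\F]\le\exp\big(-\lambda r(\vartheta')-\lambda\gamma\omega b^2+C\tau^{1/20}\Psi(x)\big).
\end{equation}

\emph{Integration over $\vartheta$.} The map $\vartheta\mapsto\vartheta'$ is injective with Jacobian $\varrho^{n(\vartheta)-2}$, and $\pi(\vartheta)\le\varrho^{4n(\vartheta)}\pi(\vartheta')$. Changing variables therefore costs a factor $e^{Ckb^2}=e^{o(\Psi(x))}$. The image lies in
\[
\mathcal G'=\{\vartheta':\|\vartheta'-\theta^\circ\|\le3\tau/4,\ P_m(\A^\top\vartheta')^4\le C\}.
\]
Let $Z_0=\int_{\mathcal G'}e^{-\lambda r(\vartheta')}\dd\pi(\vartheta')$, which is $\F$-measurable. Appending inactive coordinates on $S$ to $\vartheta'\in\mathcal G'$ gives a point of $\Omega$ and changes $\lambda r$ by $O(\lambda sx_0)=o(1)$. So $Z_0\le2Z$. With $I(x)=\int_{\mathcal G}e^{G^\top x-\lambda r(\vartheta+x)}\dd\pi(\vartheta)$, inequality \eqref{annealed} becomes
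\begin{equation}\label{Ix}
\E[I(x)\mid\F]\le Z_0\exp\big(-\lambda\gamma\omega\|x\|^2+C\tau^{1/20}\Psi(x)\big).
\end{equation}

\emph{Integration over $x$.} Given $\F$, each $G_i$ is sub-Gaussian with variance proxy
\[
\Lambda P_m\ell'(u^\circ)^2(1+\theta_i^{*2}z^2),
\]
which is at most $(1+\zeta)\sigma_0^2\Lambda$ w.h.p. Put $\Gamma^2=(1+\zeta)\sigma_0^2\Lambda L_0$ and $J_*=\{i\in S:|G_i|>\Gamma\}$. Each $i$ belongs to $J_*$ with probability at most $2e^{-L_0/2}=2\eta\sqrt{m/(pL)}$. So w.h.p.\ $|J_*|=o(\eta s)$ and $\|G\|_\infty\le C\sqrt{\Lambda L}$.

For $J\subset S$ let
\[
h_J(x)=\exp\big(C\sqrt{\Lambda L}\,\|x_J\|_1+\Gamma\|x_{S\setminus J}\|_1+\tau\Psi(x)\big).
\]
Multiply \eqref{Ix} by $h_J$ and integrate against $\pi$. The resulting bound is a product over coordinates. A coordinate in $J$ contributes at most $p^C$. A coordinate outside $J$ contributes at most
\[
\int\exp\Big(\big(\Gamma+C\tau^{1/20}\sqrt{\Lambda L}\big)|x|-\big(\lambda\gamma\omega-C\tau^{1/20}\Lambda\big)x^2\Big)\pi_1(x)\dd x .
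\]
By the third inequality in \eqref{three}, the exponent never exceeds $\kappa/2$. Split the integral at $|x|=x_0$ and at $|x|=c/\sqrt k$, with $c$ small. By \eqref{prior} it is at most
\[
e^{C\sqrt{\Lambda L}\,x_0}+p^{-6/5}p^{1/10}+Ce^{-\kappa/2}=1+o(1/s).
\]
Thus $\E[\int h_JI\dd\pi\mid\F]\le2p^{C|J|}Z_0$, the integral being over $\{\Psi\le\tau\eta sL\}$. Since $\sum_Jp^{-|J|}\le e$, Markov's inequality shows that w.h.p.\ $\int h_JI\dd\pi\le Lp^{(C+1)|J|}Z_0$ for all $J$ simultaneously. Take $J=J_*$, for which $e^{-G^\top x+\tau\Psi(x)}\le h_J(x)$. This gives $\int_{\Omega_2}e^{\tau\Psi-\lambda r}\dd\pi\le e^{o(\eta sL)}Z$, and so
\begin{equation}\label{piece3}
Z(\Omega_2\cap\{\Psi>\tau\eta sL/2\})\le e^{-\tau^2\eta sL/3}Z .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Since $\eta sL\le\Lambda/C_0^3$, the bounds \eqref{piece0}, \eqref{piece1}, \eqref{piece2} and \eqref{piece3} imply \eqref{goal}. By Step 1, with $\mathbb P$-probability at least $0.99$ there is a $v$ satisfying \eqref{goal}, and Lemma \ref{contraction} holds. On $\Omega$ we have $\bar R\ge1/3$, so $\hat\rho_\lambda(\Omega)=o(1)$.

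Choose a $p$-Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $\Omega'$ and to $0$ off $\Omega$. Then
\[
\int\|\nabla\chi\|^2\dd\hat\rho_\lambda\le p^{2-\tau^2\eta s/4}\,\hat\rho_\lambda(\Omega).
\]
The sets $\Omega$ and $-\Omega$ are disjoint, so $\chi(\theta)+\chi(-\theta)$ has variance at least $\hat\rho_\lambda(\Omega)$. As $\eta s\ge C_0$, the bound on $\trel$ follows with $c=\tau^2/8$. Applying \eqref{lz} to $\chi$ and dividing by $\hat\rho_\lambda(\Omega')$ gives the bound on the exit time. The bound on the overlap is in \eqref{small}. \qed

\subsection{Proof of Theorem \ref{fast}}

We apply Lemma \ref{descent}, where \emph{move}, \emph{cost} and \emph{stuck} are defined. The main task is to show that every stuck point is close to $\pm\theta^*$ and has active set $S$.

Put $\bar\eta=\eta+1/s$, which is as small as we wish, and $k=\lceil C_2\bar\eta s\rceil$ for a large constant $C_2$. Take $100$ disjoint subsets $I\subset S$ of size $k$. Let $\mathcal V$ consist of $e_1,\dots,e_p$ and the block vectors $\theta_I^*/\|\theta_I^*\|$. As before, $c_0$ and $C_0$ are chosen last.

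\medskip\noindent\textbf{Step 1: the moves.}
A \emph{deletion} multiplies one coordinate by a factor that decreases linearly from $1$ to $p^{-2/5}$. Each of the $p$ deletions has weight $p^{-11/10}$. The other moves are
\[
\mathcal T_t\theta=\theta^\flat+\varrho(t)\,\theta^\sharp+b(t)\,v,\qquad v\in\mathcal V,
\]
where
\[
(\varrho,b)=(1+t\alpha,\ t\beta)\qquad\text{or}\qquad(\varrho,b)=(\cos t\alpha-\beta\sin t\alpha,\ \beta'\sin t\alpha).
\]
The parameters range over $[-3,3]\cap p^{-40}\mathbb Z$, subject to $\varrho(t)\in[1/3,2]$. These maps are bi-Lipschitz with Jacobian $\varrho(t)^{n(\theta)}$. There are at most $p^{122}$ such moves, and each has weight $p^{-123}$. The barrier in Lemma \ref{descent} is $K=CkL$.

Let $\theta$ be stuck and $n=n(\theta)$. Deleting an active coordinate multiplies the prior density times the Jacobian by at least $p^{6/5}/4$. The deletion therefore succeeds unless $\lambda r$ rises by more than $L/15$ somewhere along it. Since $\lambda r$ is $p^4$-Lipschitz, every active coordinate has $|\theta_i|\ge p^{-5}$.

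As $\|\theta^\flat\|\le p^{-99}$, replacing $\theta$ by $\theta^\sharp$ changes all quantities below negligibly. From now on we write $\theta$ for the $n$-sparse vector $\theta^\sharp$. We record two consequences of being stuck.

\begin{enumerate}
\item[(D)] Let $i$ be active and $M\ge0$. If $\partial_{ii}r\le2M$ on the segment from $\theta$ to $\theta-\theta_ie_i$, then
\[
\theta_i\partial_ir(\theta)\le M\theta_i^2-L/(20\lambda).
\]
\item[(M)] Consider a path of the second kind, with real parameters, that either only shrinks $\theta$ or stays in the ball of radius $5/2$. Let $\Phi=\lambda\big(r(\varrho\theta+bv)-r(\theta)\big)+3n\log\varrho$. If $\Phi\le2L$ along the path, then $\Phi\ge-C_*\|v\|_0L$ at its end.
\end{enumerate}

Statement (D) follows from Taylor's formula. For (M), an active coordinate outside the support of $v$ contributes $4\log\varrho+O(p^{-90})$ to the cost through the prior, and $-\log\varrho$ through the Jacobian. A coordinate in the support of $v$ contributes $O(L)$. Rounding the parameters changes $\Phi$ by $o(1)$. So the cost is $\Phi+O(\|v\|_0L)$, and a violation of (M) would give a successful move.

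\medskip\noindent\textbf{Step 2: length and sparsity.}
Let $u=\A^\top\theta$, $t=\|\theta\|$, $Q=P_mu^4$ and $Y=P_myu^2$, so that $|Y|\le C\sqrt Q$. Then
\[
r(\varrho\theta)=r(0)+\varrho^4Q/4-\varrho^2Y/2 .
\]
Applying (M) to shrinking paths gives first $Q\le C$, and then $Q\le Y+C\sqrt{L/\lambda}$.

By \eqref{base}, $|\partial_{ii}r(\theta+be_i)|\le C$ for $|b|\le H$. Summing (D) over the active coordinates gives $nL/(20\lambda)\le C+Y-Q\le C$. So $\mu:=\mu_{n+1}\le C\sqrt\eta$ is small.

Lemma \ref{deviation} now gives $\theta^\top\nabla r(\theta)\ge3t^4-3t^2-C\mu$, and the same holds at $\varrho\theta$. If $t>2$, shrinking to $\varrho=3/4$ contradicts (M). So $t\le2$. Applying (M) to the paths $\theta+be_i$ with $|b|\asymp\sqrt{L/\lambda}$ yields
\begin{equation}\label{grad}
\|\nabla r(\theta)\|_\infty\le C\sqrt{L/\lambda}.
\end{equation}

Lemma \ref{deviation} also gives $Y\le3t^2+Q/2+C\mu$, hence $Q\le6t^2+C\mu+C\sqrt{L/\lambda}$. Suppose $t\le t_0$ for a small constant $t_0$. For $|b|\le t_0$,
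\[
\partial_{11}r(\theta+be_1)\le C\sqrt Q+Cb^2-P_my(\A^\top e_1)^2\le-1/2 .
\]
Moving in the downhill direction lowers $\Phi$ by $\lambda t_0^2/4$, which contradicts (M). Therefore $t_0\le t\le2$.

\medskip\noindent\textbf{Step 3: rotations.}
Let $\hat\theta=\theta/t$ and $q=\langle\hat\theta,\theta^*\rangle$. By symmetry assume $q\ge0$. Take $v\in\mathcal V$ with $|\langle v,\hat\theta\rangle|\le1/10$, and let $v^\perp$ be its normalized component orthogonal to $\theta$. For $|\alpha|\le1/9$ put
\[
\theta_\alpha=\theta\cos\alpha+tv^\perp\sin\alpha .
\]
This is a path of the second kind, and $\log\varrho$ is concave along it.

Let $u_\alpha=\A^\top\theta_\alpha$ and $\tilde\alpha=\alpha+\arcsin\langle v,\hat\theta\rangle$. Then $u_\alpha'=-u_\alpha\tan\tilde\alpha+t\,\A^\top v/\cos\tilde\alpha$, and
\[
\frac{\mathrm d^2}{\mathrm d\alpha^2}r(\theta_\alpha)=P_m\big[(3u_\alpha^2-y)u_\alpha'^2-u_\alpha^4+yu_\alpha^2\big].
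\]
The coefficient of $u_\alpha^4$ is $3\tan^2\tilde\alpha-1\le-1/2$, so Lemma \ref{deviation} controls the upper deviation.

Let $X=(P_m-\E)u^4\ge-C\mu$. Since $u_\alpha=\varrho u+b\,\A^\top v$ with $\varrho\ge0.98$, the same lemma gives $(P_m-\E)u_\alpha^4\ge X/2-C\mu$. By \eqref{pop}, $R(\theta_\alpha)$ equals $-\langle\theta_\alpha,\theta^*\rangle^2$ up to a constant. Altogether,
\begin{equation}\label{curv}
\Phi''(\alpha)/\lambda\le4t^2q^2-t^2\langle v^\perp,\theta^*\rangle^2-X/8+C\mu_{n+\|v\|_0}.
\end{equation}

We claim that
\begin{equation}\label{nbound}
nL\le CL+C\lambda(q^2+\mu).
\end{equation}
Suppose this fails for a large $C$. Let $i$ be the smallest active coordinate and $v=e_i$. The angle $\alpha_*=-\arcsin\hat\theta_i$ brings that coordinate to zero, and $|\alpha_*|\le2/\sqrt n$. Put $j=C_*+2$. Then $j|\alpha_*|\le1/9$, and \eqref{curv} gives $j^2\alpha_*^2\sup\Phi''\le L$. There are two cases.

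If $\Phi'(0)\alpha_*>L$, rotating to $-j\alpha_*$ contradicts (M). Otherwise $\Phi\le2L$ on the way to $\alpha_*$. After rounding, this rotation takes coordinate $i$ from size at least $p^{-5}$ to size $O(p^{-40})$. Its prior density rises by a factor at least $cp^{140}$, so the move succeeds. Both cases are impossible, which proves \eqref{nbound}.

Since $L/m\le\bar\eta^2$, inequality \eqref{nbound} gives the first bound in
\begin{equation}\label{mux}
\mu\le C(\bar\eta+q\sqrt{\bar\eta}),\qquad X\le C(q^2+\bar\eta).
\end{equation}
For the second, rotate by $1/9$ in the downhill direction along an inactive $e_i$. By \eqref{curv} and (M), $X\le C(q^2+\mu+L/\lambda)$, and $L/\lambda\le\bar\eta$.

\medskip\noindent\textbf{Step 4: stuck points are near the signal.}
Suppose $q^2\le\bar\eta$. The $100$ block vectors are orthonormal, so one of them, $v$, has $|\langle v,\hat\theta\rangle|\le1/10$. For $C_2$ large,
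\[
\langle v^\perp,\theta^*\rangle\ge\frac1{2B}\sqrt{k/s},\qquad
\mu_{n+k}\le C\bar\eta+\sqrt{kL/m}\le C\bar\eta+\sqrt{\bar\eta k/s}.
\]
So \eqref{curv} gives $\Phi''\le-c\lambda k/s$. Rotating downhill lowers $\Phi$ by $c\lambda k/s\ge cC_0kL$, which contradicts (M). This is the only use of the block vectors, and the only use of a barrier larger than $CL$.

Hence $q^2>\bar\eta$. Then $\lambda q^2\ge L$, and \eqref{nbound} and \eqref{mux} give $n\le C\lambda q^2/L$, $\mu\le Cq\sqrt{\bar\eta}$ and $X\le Cq^2$. Let $G$ be the component of $\nabla r(\theta)$ orthogonal to $\theta$. Its population value is $-2tq(\theta^*-q\hat\theta)$. By Lemma \ref{deviation}, for any fixed $\delta>0$,
\begin{equation}\label{err}
|v^\top\nabla(r-R)(\theta)|\le(\delta+C_\delta\sqrt{\bar\eta})\,q\quad(v\in\mathcal V\cup\{\theta^*\}),\qquad
-C\mu\le\theta^\top\nabla(r-R)(\theta)\le Cq .
\end{equation}
Therefore $\|G\|_\infty\le Cq$ and
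\[
\langle G,\theta^*\rangle\le-2tq(1-q^2)+(\delta+C_\delta\sqrt{\bar\eta})\,q .
\]

Now take $i$ with $|\hat\theta_i|\le1/10$; at most $100$ coordinates are excluded. The rotation along $e_i$ has
\[
\Phi'(0)=\frac{\lambda tG_i-3n\hat\theta_i}{(1-\hat\theta_i^2)^{1/2}},\qquad \Phi''\le C\lambda q^2 .
\]
Using the angle $c\sqrt{L/(\lambda q^2)}$ in (M) gives $|\Phi'(0)|\le Cq\sqrt{\lambda L}$. So $|G_i|\le Cq(\sqrt{L/\lambda}+|\hat\theta_i|/L)$, and
\[
|\langle G,\theta^*\rangle|\le Cq\big(\sqrt{sL/\lambda}+1/L+1/\sqrt s\big).
\]
Comparing the two bounds shows that $1-q^2$ is as small as we wish. Next, $\theta^{*\top}\nabla R(\theta)=3tq(t^2-1)$, so \eqref{grad} and \eqref{err} show the same for $|t-1|$. Thus, for any prescribed constant $\delta_1>0$, we can arrange that $\|\theta-\theta^*\|\le\delta_1$. We take $2\delta_1$ below the radius in Lemma \ref{local}.

\medskip\noindent\textbf{Step 5: stuck points have the correct support.}
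Let $\Delta=\theta-\theta^*$ and $d=\A^\top\Delta$. Let $P$ be the set of active coordinates outside $S$. For $i\in P$ we have $\partial_{ii}R\le2+C\delta_1$ along the deletion segment. Since $P_mu^4\le C$ there, Lemma \ref{deviation} gives $\partial_{ii}r\le3$. By (D) and \eqref{grad},
\begin{equation}\label{P}
\theta_i\partial_ir(\theta)\le\tfrac32\theta_i^2-\frac L{20\lambda},\qquad |\theta_i|\ge c\sqrt{L/\lambda}\qquad(i\in P).
\end{equation}
Lemma \ref{deviation}, applied to $\Delta$, gives
\[
\Delta^\top\nabla r(\theta)=P_m[d^4+3zd^3+2z^2d^2-\varepsilon d^2-\varepsilon zd]\ge1.8\|\Delta\|^2-C(s+|P|)L/m .
\]
By \eqref{grad} and \eqref{P}, the left side is at most $1.5\|\Delta\|^2-|P|L/(20\lambda)+C\sqrt{sL/\lambda}\,\|\Delta\|$. As $\lambda\le c_0m$, we conclude that $\|\Delta\|^2\le CsL/\lambda$ and $|P|\le Cs$.

Let $P'=\{i\in S:|\Delta_i|>1/(2B\sqrt s)\}$, $h=\Delta_{P\cup P'}$ and $\theta'=\theta-h$. Then $\theta'$ is supported on $S$. By \eqref{grad} and \eqref{P}, $h^\top\nabla r(\theta)\le1.5\|h\|^2$. By Lemma \ref{local}(i), $h^\top(\nabla r(\theta)-\nabla r(\theta'))\ge1.8\|h\|^2$.

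The derivative $\partial_iR(\theta')$ vanishes on $P$ and is $O(\delta_1/\sqrt s)$ on $P'$. Lemma \ref{local}(ii) gives
\[
|\partial_i(r-R)(\theta')|\le C\sqrt{L/\lambda}\,\Big(\sqrt\eta+\sqrt{s(s+L)/m}\Big).
\]
So $|\partial_ir(\theta')|\le0.1|h_i|$ on $P\cup P'$. These bounds give $1.8\|h\|^2\le1.6\|h\|^2$, and hence $h=0$.

\medskip\noindent\textbf{Step 6: conclusion.}
We have shown that all stuck points lie in $\mathcal C\cup-\mathcal C$, where
\[
\mathcal C=\Big\{\theta:\ \|\theta_S-\theta^*\|\le2\delta_1,\ \ \|\theta_S-\theta^*\|_\infty\le\frac{0.6}{B\sqrt s},\ \ \|\theta_{S^c}\|_\infty\le x_0\Big\}.
\]
On $\mathcal C$, the density $\hat\rho_\lambda$ is within a constant factor of a multiple of $e^{-\lambda r(\theta_S)}\pi(\theta)$, which is a product measure.

Its factor on $\R^S$ lives on a convex set, where the potential has Hessian at least $1.8\lambda-Cs\ge1$ by Lemma \ref{local}(i). Each other factor lives on an interval of length $2x_0$, on which its density varies by a factor at most $4p^{8/5}$. So every factor has Poincar\'e constant at most one. By tensorization and bounded perturbation \cite{BGL}, the restriction of $\hat\rho_\lambda$ to $\mathcal C$ has Poincar\'e constant at most $C$.

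Let $f$ be even. Subtract its mean on $\mathcal C$, which is also its mean on $-\mathcal C$. Lemma \ref{descent} gives
\[
\Var_{\hat\rho_\lambda}(f)\le p^{Ck}\int\|\nabla f\|^2\dd\hat\rho_\lambda ,
\]
and $k\le C(1+\lambda s/m)$. \qed

\subsection{Proof of Theorem \ref{sampler}}

Repeat the preceding proof without block vectors and with barrier $K=CL$. The only additional stuck points have $q^2\le\bar\eta$, and hence $\bar R\ge1/3$ by \eqref{pop}. Lemmas \ref{contraction} and \ref{descent} give, for bounded even $f$,
\begin{equation}\label{weak}
\Var_{\hat\rho_\lambda}(f)\le p^C\int\|\nabla f\|^2\dd\hat\rho_\lambda+e^{-\lambda/7}\|f\|_\infty^2 .
\end{equation}
We first run the reflected diffusion for time $t_1=Nh$ at each temperature. Let $Z_\lambda$ be as in Lemma \ref{contraction}.

\emph{First stage.} Outside an event of probability $p^{-2}$, $\|\theta_0\|\le p^{-10}$. On that ball $\bar r\le1$ w.h.p., because $\bar R(0)=3/4$. So the restricted initial law has an even density at most $e^{\lambda_0}Z_{\lambda_0}\le e^{2\lambda_0}$ with respect to $\hat\rho_{\lambda_0}$. By Theorem \ref{fast}, $\trel(\lambda_0)\le p^C$. For $a_2$ large, the law at time $t_1$ is within $O(p^{-2})$ of $\hat\rho_{\lambda_0}$ in total variation.

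\emph{Second stage.} By Lemma \ref{contraction}, $\hat\rho_{\lambda_0}(\bar r>1/50)\le e^{CsL-\lambda_0/50}\le p^{-2}$. The restriction of $\hat\rho_{\lambda_0}$ to $\{\bar r\le1/50\}$ has an even density
\[
f_0\le e^{\lambda/50}Z_\lambda/Z_{\lambda_0}\le e^{\lambda/40}
\]
with respect to $\hat\rho_\lambda$. The evolved density $f_t$ is even and obeys the same bound. By \eqref{weak},
\[
\frac{\mathrm d}{\mathrm dt}\Var(f_t)=-2\int\|\nabla f_t\|^2\dd\hat\rho_\lambda\le-2p^{-C}\big(\Var(f_t)-e^{\lambda/20-\lambda/7}\big).
\]
So the law at time $2t_1$ is within $O(p^{-2})$ of $\hat\rho_\lambda$.

\emph{The boundary.} If $\|\theta\|\ge5/2$, then $\bar R(\theta)\ge20$. For $\lambda'\in\{\lambda_0,\lambda\}$, this region has $\hat\rho_{\lambda'}$-mass at most $e^{-9\lambda'}$. By \eqref{lz}, the stationary diffusion reaches radius $2.9$ before time $t_1$ with probability at most $Ct_1e^{-9\lambda'}$. The density bounds above and $\lambda'\ge L^{7/2}$ show that our process reaches this radius with probability $O(p^{-2})$.

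\emph{Discretization.} On $\Theta$, the gradient and Hessian of $U_{\lambda'}$ are bounded by $p^C$. Stop both the diffusion and the usual continuous interpolation of \eqref{lmc} at radius $2.9$. By Girsanov's theorem, the relative entropy between the stopped path laws is at most $p^Ct_1h$. This is below $p^{-4}$ for $a_1$ large. Pinsker's inequality gives the total variation bound, and Lemma \ref{contraction} gives the error bound. \qed

\subsection{Lemmas}\label{lemmas}

Quartic empirical averages have heavy upper tails. The first lemma charges the deviations of all lower-order terms to that of the quartic term.

\begin{lemma}\label{deviation}
Fix $\delta>0$. W.h.p.\ the following holds for all $n\ge1$, all $n$-sparse $h$ with $\|h\|\le2H$, and all $v\in\mathcal V$. Let $d=\A^\top h$ and $i\in\{1,2,3\}$. Let $N$ be a monomial of degree $4-i$ in $z$, $\A^\top v$ and $\varepsilon$, with $\varepsilon$ counted twice. Then
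\[
|(P_m-\E)d^iN|\le\delta(P_m-\E)d^4+C_\delta(\mu_n\|h\|+\mu_n^2).
\]
In particular, $(P_m-\E)d^4\ge-C(\mu_n\|h\|+\mu_n^2)$. For $N$ of degree four, $|(P_m-\E)N|\le C\mu_1$.
\end{lemma}

\begin{proof}
Let $W=1+|z|+|\A^\top v|+|\varepsilon|^{1/2}$, $\mu=\mu_n$ and $F=\delta d^4\pm d^iN$. Constants may depend on $\delta$. If $F<0$, then $|d|\le CW$. Hence
\[
F\ge-C\min(W^4,W^3|d|),\qquad \|F\|_{L^4}\le C\|h\| .
\]
Put $F'=F\mathbf 1\{W^3\le1/\mu\}$ and $t=\mu/\|h\|$. Then
\[
\E e^{-tF'}\le1-t\E F'+\tfrac12t^2\,\E\big[F^2e^{C|d|/\|h\|}\big]\le\exp(-t\E F'+C\mu^2).
\]
For any constant $C'$, it follows that $(P_m-\E)F'\ge-C'\mu\|h\|$ except with probability $p^{-(C'-C)n}$. This allows a union bound over fine nets, $n$ and $v$. The remainder satisfies
\[
P_m(F-F')\ge-C\mu^2P_mW^{10}\ge-C\mu^2,\qquad \E(F-F')\le\mu\,\E[|F|W^3]\le C\mu\|h\| .
\]
This proves the first claim. For the last, truncate $N$ at $CL^2$, apply \eqref{bern} to both signs, and use $m\ge L^6$.
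\end{proof}

\begin{lemma}\label{contraction}
Let $Z_\lambda=\int_\Theta e^{-\lambda\bar r}\dd\pi$. W.h.p., for all $0<\lambda\le c_0m$ and $t\ge0$,
\[
e^{-CsL}\le Z_\lambda\le e^{CsL},\qquad \hat\rho_\lambda(\bar R\ge t)\le e^{CsL-\lambda t/2}.
\]
\end{lemma}

\begin{proof}
Let $\theta\in\Theta\cap\mathcal D$. By symmetry suppose $\langle\theta^\sharp,\theta^*\rangle\ge0$, and put $d=\A^\top(\theta^\sharp-\theta^*)$. Then
\[
\bar r(\theta^\sharp)=P_m[d^4/4+zd^3+z^2d^2-\varepsilon d^2/2-\varepsilon zd].
\]
The variable $w=\A^\top\theta^\flat$ satisfies $|w|\le1$ on the sample and $P_mw^2\le m^{-2}$. With $W$ as above,
\[
|r(\theta)-r(\theta^\sharp)|\le CP_m|w|(W^3+|d|^3)\le\delta P_md^4+C_\delta/m .
\]
Take $\delta$ small. Lemma \ref{deviation}, $\bar R(\theta^\sharp)\ge c\|\theta^\sharp-\theta^*\|^2$ and $\|\theta^\flat\|\le1/m$ give
\[
\bar r(\theta)\ge\bar R(\theta)/2-C(n(\theta)+s)L/m .
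\]
Off $\mathcal D$ we use $\bar r\ge-C$. By \eqref{prior} and $\lambda\le c_0m$, it follows that $\int_\Theta e^{-\lambda\bar r+\lambda\bar R/2}\dd\pi\le e^{CsL}$.

Conversely, consider the $\theta\in\mathcal D$ with active set $S$ and $\|\theta^\sharp-\theta^*\|_\infty\le p^{-5}$. They have prior mass at least $p^{-Cs}$ and satisfy $\bar r\le C/m$. So $Z_\lambda\ge e^{-CsL}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{local}
There is a constant $\delta_0>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $\theta$ and $h$ are $sL$-sparse and $\|\theta-\theta^*\|\le\delta_0$, then $h^\top\nabla^2r(\theta)h\ge1.8\|h\|^2$.
\item[(ii)] If $\Delta$ is supported on $S$ and $\|\Delta\|\le1$, then
\[
\|\nabla(r-R)(\theta^*+\Delta)\|_\infty\le C\sqrt{L/m}+C\|\Delta\|\sqrt{(s+L)/m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The population Hessian is at least $2-C\delta_0$. Let $\|h\|=1$ and $\mu^2=sL^2/m$. The variable $3(\A^\top\theta)^2(\A^\top h)^2$ is nonnegative, so its lower deviation on fine nets is at most $C\mu$ by \eqref{bern}. After truncation to $|y|\le CL$, the variable $y(\A^\top h)^2$ satisfies Bernstein's moment condition \cite{BLM} with variance $O(1)$ and scale $O(L)$. Its deviation on fine nets is at most $C(\mu+L\mu^2)$. Both bounds are $o(1)$, because $m\ge sL^{7/2}$.

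(ii) With $d=\A^\top\Delta$,
\[
\partial_ir(\theta^*+\Delta)=P_m\big[(d^3+3zd^2+2z^2d-\varepsilon d-\varepsilon z)\,\A^\top e_i\big].
\]
Lemma \ref{deviation} handles the last term. Each other centered term is a homogeneous polynomial in $\Delta$ of degree one, two or three. Its supremum on the unit sphere of $\R^S$ is therefore at most twice its maximum on a net of $C^s$ points.

Truncate each observation according to the first line of \eqref{base}, which changes expectations by at most $p^{-2}$. The summand is then bounded by $C\sqrt{(s+L)L}$ times the sub-exponential variable $d^2+z^2+|\varepsilon|$, and it has bounded fourth moment. Bernstein's inequality and a union bound over the net and over $i$ give the deviation
\[
C\sqrt{(s+L)/m}\,\big(1+(s+L)\sqrt{L/m}\big)\le C\sqrt{(s+L)/m}.\qedhere
\]
\end{proof}

For the last lemma, let $\rho$ be a positive probability density on $\Theta$. A \emph{move} is a family $(\mathcal T_t)_{t\in[0,1]}$ of bi-Lipschitz maps of $\R^p$ with $\mathcal T_0=\mathrm{id}$ and $\|\partial_t\mathcal T_t\theta\|\le C$ on $\Theta$. Its \emph{cost} at time $t$ is
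\[
\log\frac{\rho(\theta)}{\rho(\mathcal T_t\theta)\,|\det\nabla\mathcal T_t(\theta)|}.
\]
Fix a barrier $K$. A move of weight $w$ \emph{succeeds} at $\theta$ if its path stays in $\Theta$, its cost never exceeds $K$, and its final cost is at most $\log w$. A point is \emph{stuck} if no move succeeds there.

\begin{lemma}\label{descent}
Given $N$ moves with total weight at most $1/4$, let $\mathcal K$ be the set of stuck points. For every Lipschitz $f$,
\[
\int f^2\dd\rho\le2\int_{\mathcal K}f^2\dd\rho+CNe^K\int\|\nabla f\|^2\dd\rho .
\]
\end{lemma}

\begin{proof}
Let $E$ be the set where a given move of weight $w$ succeeds. On $E$,
\[
f(\theta)^2\le2f(\mathcal T_1\theta)^2+C\int_0^1\|\nabla f(\mathcal T_t\theta)\|^2\dd t ,
\]
first for smooth $f$, which suffices by approximation. Integrate over $E$ and change variables:
\[
\int_Ef^2\dd\rho\le2w\int f^2\dd\rho+Ce^K\int\|\nabla f\|^2\dd\rho .
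\]
Sum over the moves, add $\int_{\mathcal K}f^2\dd\rho$, and absorb $\frac12\int f^2\dd\rho$ into the left side.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AV} G. Arpino, R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. Electron. Commun. Probab. 13, 2008.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BMNW} A. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.
\bibitem{BWZ} G. Ben Arous, A. Wein, I. Zadik. Free energy wells and overlap gap property in sparse PCA. Comm. Pure Appl. Math. 76, 2023.
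\bibitem{BR} Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. Ann. Statist. 41, 2013.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BB} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem{CLM} T. T. Cai, X. Li, Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. Ann. Statist. 44, 2016.
\bibitem{CG} P. Cattiaux, A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. arXiv:2101.11257.
\bibitem{CSZ} Z. Chen, C. Sheehan, I. Zadik. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.
\bibitem{DT} A. Dalalyan, A. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. J. Comput. System Sci. 78, 2012.
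\bibitem{GGY} R. Gheissari, C. Grant, T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
\bibitem{KZ} F. Krzakala, L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. Phys. Rev. Lett. 102, 2009.
\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian, Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
\bibitem{LM} G. Lecu\'e, S. Mendelson. Minimax rate of convergence and the performance of empirical risk minimization in phase recovery. Electron. J. Probab. 20, 2015.
\bibitem{LSTZ} M. Lovig, C. Sheehan, K. Tsirkas, I. Zadik. Almost-optimal local-search methods for sparse tensor PCA. arXiv:2506.09959.
\bibitem{LZ} T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque 157--158, 1988.
\bibitem{Mai} T. T. Mai. Optimal sparse phase retrieval via a quasi-Bayesian approach. arXiv:2504.09509.
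\bibitem{MW} A. Montanari, Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.
\bibitem{NW} R. Nickl, S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298.
\bibitem{SQW} J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. Found. Comput. Math. 18, 2018.
\bibitem{WR} F. Wu, P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. Inf. Inference 12, 2023.
\bibitem{YWJ} Y. Yang, M. Wainwright, M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. Ann. Statist. 44, 2016.
\end{thebibliography}

\end{document}
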